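# Controlling FDR at an unseen site with within-site knockoff products, and the exact power limit in Gaussian linear models

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-site association studies seek predictors that will also matter at sites that were not analyzed. Simultaneous knockoff methods test whether a predictor matters at every analyzed site, which gives no such guarantee and becomes harder as sites are added. We study the false discovery rate (FDR) measured against the null set of a new site. For independent and identically distributed sites with valid Model-X group knockoffs, we control this rate in finite samples, under arbitrary outcome models and arbitrary dependence among predictors. The procedure multiplies knockoff signs within each site.

We then find the best possible power in a Gaussian linear model with $K$ sites, $s$ signals, at least $s$ subjects per site, and per-site $z$-scores of order $h\to0$. Suppose the rescaled effects are independent draws from a compactly supported law, with mean above the threshold of a pooled Bonferroni test. If $Ksh^{4D}\to\infty$ and $Ksh^{4D+4}\to0$, then under mild growth conditions the optimal limiting power at level $q$ is $\min(1,q/\Lambda_D)$. Here $\Lambda_D$ is the degree-$D$ Christoffel function of the effect law at zero. Our procedure comes arbitrarily close to this limit without knowing the law, $h$, $s$ or $D$. If $0<\Lambda_D<q$, it can attain full power, whereas any rule controlling the simultaneous FDR selects anything with probability at most $q+o(1)$.

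**Keywords**: Christoffel function, FDR, Knockoffs, Multi-site studies, Replicability, Variable selection

## 1 Introduction

Health record networks measure the same clinical concepts at many institutions. A risk factor found in such a network is useful mainly if it also applies at other institutions. Pooling the records is powerful, but a few sites can drive a pooled discovery. Requiring evidence from every site prevents this, but fails when each site is small. In this paper we show that a replicability guarantee can be compatible with the power of pooling, and in a Gaussian model we determine when.

### 1.1 The National COVID Cohort Collaborative example

Wang et al. (2023) used four of the 83 sites of the National COVID Cohort Collaborative to select risk factors for long COVID. Their generalized simultaneous (GS) knockoff filter multiplies group knockoff statistics across sites. It controls the FDR when a selection counts as false if it is null at any analyzed site.

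Two questions remain. What can be said about the sites that were not analyzed? And what should be done with many sites, where those authors expect the filter to lose power? We address both in an idealized setting where sites are sampled from a population.

### 1.2 Selecting signals that hold at a new site

There are $M$ groups of predictors. Site $k$ has its own distribution of $(X,Y)$, its own groups $G_{k1},\dots,G_{kM}$, and its own sample size. Its null set is

$$\mathcal H_k=\{m\in[M]: Y\perp\!\!\!\perp X_{G_{km}}\mid X_{-G_{km}}\text{ at site }k\}.$$

We assume that these characteristics are i.i.d. over the $K$ observed sites and one new site. Given them, the datasets are independent, and each consists of i.i.d. subjects. For a selection $\widehat S\subseteq[M]$, define

$$\mathrm{FDR}_{\rm new}=\mathbb E\left[\frac{|\widehat S\cap\mathcal H_{\rm new}|}{|\widehat S|\vee1}\right],\qquad
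\mathrm{FDR}_{\rm sim}=\mathbb E\left[\frac{|\widehat S\cap\bigcup_{k\le K}\mathcal H_k|}{|\widehat S|\vee1}\right].$$

The second is the criterion of Wang et al. (2023). Our goal is $\mathrm{FDR}_{\rm new}\le q$.

Neither criterion implies the other. Suppose each group is non-null at each site independently with probability $1/2$, and $M\gg2^K$. The true set of simultaneous signals then has $\mathrm{FDR}_{\rm sim}=0$ and $\mathrm{FDR}_{\rm new}\approx1/2$. Conversely, a group that matters at 95% of sites is almost certainly an error for $\mathrm{FDR}_{\rm sim}$ when $K$ is large.

### 1.3 Related prior work

Knockoffs were introduced by Barber and Candès (2015) and Candès et al. (2018). Products of knockoff statistics are due to Dai and Zheng (2023). Conjunction and partial conjunction hypotheses (Benjamini and Heller, 2008) are also treated by Li et al. (2022), Deng et al. (2023), Gablenz and Sabatti (2023) and Liu and Lin (2026). These hypotheses concern the observed studies.

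Inference about a new study appears in random-effects prediction intervals (Higgins et al., 2009), prevalence estimation (Rosenblatt et al., 2014) and random laboratory models (Kafkafi et al., 2017), under parametric assumptions. Checking a selection on held-out units follows Angelopoulos et al. (2021). In our problem the loss at a held-out site is unobserved, and the site may carry almost no information about any one group.

Weak effects can be counted more easily than they can be identified. For known noise distributions, see Jin (2008), Carpentier and Verzelen (2019) and Brennan et al. (2020). Tian et al. (2017) recover a population of coin biases from unbiased moment estimates. These are the closest precedents for our estimator. The link between Christoffel functions and atoms is classical (Akhiezer, 1965). Our impossibility proof uses moment matching as in Cai and Low (2011) and Wu and Yang (2020).

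### 1.4 Our contribution

- We control $\mathrm{FDR}_{\rm new}$ in finite samples, assuming i.i.d. sites and valid Model-X group knockoffs (Theorem 4.1).
- For a simple knockoff statistic with biases on a common scale, we show that evidence of replication accumulates over both sites and groups. No outcome model is needed (Theorem 4.2).
- In the Gaussian linear model of Definition 4.3, we bound the power of every valid rule, including rules that see all raw data (Theorem 4.4).
- In that model, our procedure comes arbitrarily close to the bound when the signals form finitely many classes whose means are distinct and exceed the pooled Bonferroni threshold (Corollary 4.5).

## 2 Group knockoff signs within a site

We omit the site index in this section.

**Definition 2.1.** A vector $\widetilde X$ is a *Model-X group knockoff* of $X$ if $\widetilde X\perp\!\!\!\perp Y\mid X$ and, for each $m$, swapping $X_{G_m}$ with $\widetilde X_{G_m}$ preserves the law of $(X,\widetilde X)$.

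Fix $r$ no larger than any site's sample size. A site forms $r$ disjoint folds of equal size. On each fold it computes, by the same rule, statistics $W_1,\dots,W_M$ such that swapping group $m$ changes the sign of $W_m$. The group lasso differences $Z_m-\widetilde Z_m$ are an example. Let $\xi_{am}\in\{-1,0,1\}$ be the sign of $W_m$ in fold $a$, and put

$$\mu_m=\mathbb E[\xi_{am}\mid\text{site}],\qquad z_m=\sqrt r\,\mu_m .$$

Given the site, the vectors $\xi_1,\dots,\xi_r$ are i.i.d. Their coordinates may be arbitrarily dependent. Swapping a null group preserves the law of $(X,\widetilde X,Y)$, so

$$z_m=0\quad\text{for every null group }m.\tag{1}$$

For the power results each fold is one subject, and we use the *subject-level signs*

$$\xi_{am}=\operatorname{sign}\{f_m(X_{a,G_m})-f_m(\widetilde X_{a,G_m})\}\,\psi(Y_a).\tag{2}$$

Here $f_m$ is any real score and $\psi$ takes values in $\{-1,1\}$. By Definition 2.1, the first factors in (2) are orthogonal across groups, whether the groups are null or not. Orthogonality and Bessel's inequality give, at every site,

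$$\operatorname{Cov}(\xi_{am},\xi_{am'})=-\mu_m\mu_{m'}\quad(m\ne m'),\qquad \sum_m z_m^2\le r.\tag{3}$$

## 3 New-site knockoff method

A natural first attempt counts the sites at which a group has a positive sign. This fails for weak signals. A sign with mean $\mu>0$ at every site has the same law as a sign that is null at a fraction $1-\mu$ of sites and always positive elsewhere.

Two signs from the same site separate these cases. The product $(1-c\,\xi_{1m})(1-c\,\xi_{2m})$ has conditional mean $(1-c\mu_m)^2$. This mean equals one at a null site, is never negative, and is small when $\mu_m\approx1/c$. Longer products accommodate more heterogeneous effects.

### 3.1 Preliminaries

**Definition 3.1.** For a compactly supported probability law $\Gamma$ on $\mathbb R$, the *Christoffel function at zero* is

$$\Lambda_D(\Gamma)=\min\Big\{\int P^2\,d\Gamma:\ \deg P\le D,\ P(0)=1\Big\}.$$

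It is unchanged by rescaling $\Gamma$. It decreases from $\Lambda_0=1$ to $\Gamma(\{0\})$ as $D\to\infty$. For $\Gamma\neq\delta_0$, we have $\Lambda_1=\operatorname{Var}(\gamma)/\mathbb E\gamma^2$ with $\gamma\sim\Gamma$.

**Definition 3.2.** Let $P(0)=1$ and $Q=P^2=\sum_{e=0}^dc_ez^e$, of degree $d$ with $2\le d\le r$. For a nonempty $C\subseteq[M]$, the *product statistic* of a site is

$$L=\frac1{|C|}\sum_{m\in C}\sum_{e=0}^d c_e\,r^{e/2}\binom re^{-1}\sum_{A\subseteq[r],\,|A|=e}\ \prod_{a\in A}\xi_{am}.$$

By independence of the folds and (1),

$$\mathbb E[L\mid\text{site}]=\frac1{|C|}\sum_{m\in C}Q(z_m)\ \ge\ \frac{|C\cap\mathcal H|}{|C|}.\tag{4}$$

**Definition 3.3.** The pair $(P,\nu)$ is *admissible* if $P$ is as in Definition 3.2, $0<\nu\le1$, and

$$|Q^{(b)}(z)|\le b!\,\sqrt r\,\{\nu^{-1}+Q(z)\}\qquad(z\in\mathbb R,\ 1\le b\le d).$$

This condition involves no unknown quantity. We also set $A_d=2d^2(128d)^d$ and $\kappa_d=1/(18A_d)$.

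### 3.2 Algorithm

Fix $0<\alpha<q<1$. Set aside $K_0$ sites for training and $K_1=K-K_0$ for validation.

- *Step 1: Screening.* From the training sites, form disjoint nonempty strata $C_1,\dots,C_J\subseteq[M]$ by any method. Give stratum $j$ the budget $\alpha_j=\alpha|C_j|/\sum_{j'}|C_{j'}|$. Choose for it a finite list of admissible pairs, with positive levels summing to at most $\alpha_j$.

- *Step 2: Product statistics.* Each validation site $k$ computes $L_k$ for every stratum and every pair on its list.

- *Step 3: Bounds on the null proportions.* For a pair with level $\alpha'$, compute
$$\frac1{K_1}\sum_k\Big(L_k+\frac{\nu}{\kappa_d}L_k^2\Big)+\frac{\log(1/\alpha')}{\kappa_d\,\nu K_1}.\tag{5}$$
Let $\widehat\eta_j$ be the minimum of (5) over the list of stratum $j$, clipped to $[0,1]$. An empty list gives $\widehat\eta_j=1$.

- *Step 4: Selection.* The *cost* of a union of strata is the size-weighted average of its $\widehat\eta_j$, and the empty union costs zero. Report a random union $\widehat S$ with the largest expected size among those with expected cost at most $q-\alpha$.

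By Lemma A.5, Step 4 only needs to randomize between initial segments of the strata sorted by $\widehat\eta_j$. One may instead report the longest initial segment of cost at most $q-\alpha$, as in Sun and Cai (2007). Theorem 4.1 covers that choice too.

The following *default list* needs no tuning. Enumerate as $P_1,P_2,\dots$ the nonconstant polynomials with rational coefficients and value one at zero. For a stratum $C$, put

$$g_D=\max\{K_1^{-1/2},\ (K_1|C|)^{-1/(4D)}\}.$$

For $i\le K_1$ and $1\le\ell\le\log_2K_1$, take

$$P(z)=P_i\big(z/(2^\ell g_{\deg P_i})\big),\qquad \nu=\frac{2^\ell}{K_1},\qquad \alpha'=\frac{\alpha_j}{i(i+1)\ell(\ell+1)},$$

and keep the admissible pairs.

## 4 Main results

**Theorem 4.1.** Suppose the sites are i.i.d. as in Section 1.2 and the validation sites use valid Model-X group knockoffs. Then the procedure has $\mathrm{FDR}_{\rm new}\le q$, for all sample sizes and all choices in Step 1.

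If the site distributions are instead fixed and arbitrary, with independent datasets, then the FDR against $\mathcal H_k$, averaged over the validation sites, is at most $q$.

The proof is in Appendix B. The main difficulty is that the range of $L$ can far exceed $K_1$, so confidence bounds based on the range are useless. Lemma A.2 shows that the product structure controls the tails instead, under any dependence among groups.

**Theorem 4.2.** Fix an integer $D\ge0$. Consider a sequence of site populations and strata $C$, with budgets bounded away from zero. Use the signs (2) with $r\ge2D$, and the default list. Suppose there are a sequence $h\in(0,1]$ and a constant $B$ such that:

1. $|z_m|\le Bh$ almost surely for all $m\in C$;
2. for a random site and a uniform $m\in C$, the law of $z_m/h$ converges weakly to $\Gamma$;
3. $K_1h^2\to\infty$ and $K_1|C|h^{4D}\to\infty$.

Then the bound for $C$ satisfies $\widehat\eta\le\Lambda_D(\Gamma)+o_P(1)$.

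The proof is in Appendix C. We next show that neither the exponent $4D$ nor the constant $\Lambda_D$ can be improved.

**Definition 4.3** (Gaussian model). Each group is one variable, and each site has $n$ subjects. At site $k$,

$$X\sim N(0,\Sigma),\qquad Y\mid X\sim N(X^\top\beta^k,1).$$

The matrix $\Sigma$ is known, with eigenvalues in a fixed interval $[c_1,c_2]\subset(0,\infty)$. A set $\mathcal S$ of $s$ variables is divided into classes $\mathcal S_1,\dots,\mathcal S_T$ of sizes $\pi_ts$. Outside $\mathcal S$ all coefficients vanish. For $m\in\mathcal S_t$,

$$\beta^k_m=h\gamma_{km}/\sqrt n,\qquad \gamma_{km}\sim\Gamma_t\ \text{independently}.$$

The number $T$, the proportions $\pi_t>0$ and the compactly supported laws $\Gamma_t$ are fixed. Limits are taken with $K,M\to\infty$, $h\to0$, $1\le s\le n$ and $\log K=o(n)$. The *power* of a rule is $\mathbb E|\widehat S\cap\mathcal S|/s$.

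The laws $\Gamma_t$ may have atoms at zero, and $M$ may exceed $n$. For $A\subseteq[T]$, write $\pi(A)=\sum_{t\in A}\pi_t$. Let $\Lambda(A)$ be the $\pi$-weighted average of $\Lambda_D(\Gamma_t)$ over $A$, with $\Lambda(\emptyset)=0$. Define

$$V_D(q)=\max\{\mathbb E\,\pi(A):\ A\subseteq[T]\text{ random},\ \mathbb E\,\Lambda(A)\le q\}.$$

For one class, $V_D(q)=\min\{1,q/\Lambda_D(\Gamma_1)\}$. Mixing with the empty set shows that

$$V_D(q')\ge(q'/q)V_D(q)\qquad(0<q'\le q).\tag{6}$$

**Theorem 4.4.** In the Gaussian model, suppose $Ksh^{4D+4}\to0$ for an integer $D\geq0$. Consider any randomized rule that sees all raw data. It may also know $h$ and the classes.

(a) If it has $\mathrm{FDR}_{\rm new}\le q$ for all compactly supported effect laws, then $\limsup\mathrm{Power}\le V_D(q)$.

(b) Suppose also that $\log s=o(K)$ and that $\Lambda_D(\Gamma_t)>0$ for all $t$. If the rule has $\mathrm{FDR}_{\rm sim}\le q$ for all compactly supported effect laws, then $\limsup\mathbb P(\widehat S\ne\emptyset)\le q$.

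The proof is in Appendix D. Part (b) covers the GS knockoff+ filter. Its positivity condition holds whenever each $\Gamma_t$ has more than $D$ support points.

To attain the bound in (a), let $\Theta=\Sigma^{-1}$. From the $N=K_0n$ training subjects compute

$$\widehat z_m=N^{-1/2}\sum_i(\Theta X_i)_mY_i,\qquad \widehat v=N^{-1}\sum_iY_i^2 .$$

Keep the variables that pass the pooled Bonferroni test $\widehat z_m^2\ge2\Theta_{mm}\widehat v\log M$, and stratify them by $\lfloor\widehat z_m\rfloor$. At the validation sites use Gaussian knockoffs with $\operatorname{Cov}(X,\widetilde X)=\Sigma-c_1I$. Use (2) with $r=n$, $f_m(x)=x$ and $\psi=\operatorname{sign}$, together with the default list.

**Corollary 4.5.** In the Gaussian model, let $K_0/K$ converge to a number in $(0,1)$. Suppose the means $\bar\gamma_t$ of the laws $\Gamma_t$ are distinct, and

$$\liminf\frac{K_0h^2\min_t\bar\gamma_t^2}{2\max_m\Theta_{mm}\log M}>1.\tag{7}$$

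If $Ksh^{4D}\to\infty$, the procedure above satisfies

$$\liminf\mathrm{Power}\ \ge\ V_D(q-\alpha)\ \ge\ (1-\alpha/q)V_D(q).$$

If also $Ksh^{4D+4}\to0$, the supremum of the limiting power over rules that control $\mathrm{FDR}_{\rm new}$ at level $q$ is exactly $V_D(q)$.

The proof is in Appendix E. Condition (7) is the usual signal strength for the pooled Bonferroni test, and $K_0/K$ can be arbitrarily close to one. So when $Ksh^{4D}\to\infty$ and $\Lambda([T])<q$, the guarantee at a new site needs no additional signal to first order.

## 5 Examples

The values below follow from Section 4 with $q=0.2$. They are not simulation results.

**Example 1: moderately heterogeneous effects.** Let $\Gamma$ be uniform on $[1,3]$, so that $\Lambda_1=1/13$. Take $n=s=K$, $M=K^3$ and $h^2=c\log K/K$, with $c$ large enough for (7). The expected $z$-scores within each site tend to zero. With $\alpha=0.05$, our procedure has power tending to one. Every rule that controls $\mathrm{FDR}_{\rm sim}$ returns the empty set with probability at least $0.8-o(1)$.

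**Example 2: effects arbitrarily close to zero.** Let $\Gamma$ be uniform on $[0,1]$. Expansion in Legendre polynomials gives $\Lambda_D=(D+1)^{-2}$. Under (7), the optimal power is a step function.

| Regime | Optimal limiting power |
|---|---|
| $Ks\ll h^{-4}$ | $0.2$ |
| $h^{-4}\ll Ks\ll h^{-8}$ | $0.8$ |
| $Ks\gg h^{-8}$ | $1$ |

**Example 3: signals driven by a minority of sites.** Let half the signals follow the law in Example 1, and let half follow $0.7\,\delta_0+0.3\,\delta_{10}$. Pooling ranks the second class first. Reporting both classes gives $\mathrm{FDR}_{\rm new}=0.35$. The values $\Lambda_1$ are $1/13$ and $0.7$, so Step 4 reverses the pooled ranking, and $V_1(0.2)\approx0.70$.

## 6 Discussion

Multiplying knockoff statistics across sites tests whether a signal is present at all of them. Multiplying them within sites estimates the moments of its effect over the population of sites. In the Gaussian model, these moments determine exactly how much replication can be certified.

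The same argument can certify direction. If all roots of $P$ are positive, then $Q(z)\ge1$ for $z\le0$. With lists restricted to such polynomials, Theorem 4.1 still holds when every group with $z_m\le0$ at the new site counts as an error.

The results have limitations. The guarantee at a new site assumes that sites are sampled alike, which can fail when they are chosen for data quality. The knockoffs are assumed exact. The exact limit does not cover classes with equal means, or the boundary cases $Ksh^{4D}\asymp1$.

Finally, the power results require many sites, and $\kappa_d$ is far too small for direct use in a network of a few dozen. When $L\le1/(2\lambda)$ always holds, the inequality $e^{-x-x^2}\le1-x$ for $x\le1/2$ gives a bound with small constants (compare Fan et al., 2015). One may then replace both $\nu/\kappa_d$ and $\kappa_d\nu$ in (5) by $\lambda$. Good constants for the general case remain to be found.

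## Appendix A: Technical lemmas

Let $\xi_1,\dots,\xi_r$ be independent. Write $\mathbb E_a$ for expectation over $\xi_a$, and put

$$\Delta_a=I-\mathbb E_a,\qquad \Delta_A=\prod_{a\in A}\Delta_a,\qquad \mathcal T=\prod_{a=1}^r(\mathbb E_a+\Delta_a/2).$$

The first lemma is a form of the global hypercontractivity inequality of Keevash et al. (2024). We include a proof.

**Lemma A.1.** For a bounded function $f(\xi_1,\dots,\xi_r)$ with values in a Hilbert space,

$$\mathbb E\|\mathcal Tf\|^4\le\sum_{A\subseteq[r]}\mathbb E I_A^2,\qquad I_A=\mathbb E\big[\|\Delta_Af\|^2\mid(\xi_a)_{a\in A}\big].$$

*Proof.* We use induction on $r$, with equality for $r=0$. Let $\mathcal T'$ be the operator for the first $r-1$ variables. Put $u=\mathcal T'\mathbb E_rf$ and $v=\mathcal T'\Delta_rf$, so that $\mathcal Tf=u+v/2$ and $\mathbb E_rv=0$. Expanding, and using $\|u\|\|v\|^3\le\|u\|^2\|v\|^2+\|v\|^4/4$, we get

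$$\begin{aligned}\mathbb E_r\|u+v/2\|^4&\le\|u\|^4+\mathbb E_r\big[\tfrac32\|u\|^2\|v\|^2+\tfrac12\|u\|\|v\|^3+\tfrac1{16}\|v\|^4\big]\\&\le(\|u\|^2+\mathbb E_r\|v\|^2)^2+\mathbb E_r\|v\|^4\\&=(\mathbb E_r\|\mathcal T'f\|^2)^2+\mathbb E_r\|\mathcal T'\Delta_rf\|^4.\end{aligned}$$

For the first term, apply the induction hypothesis to $f$, viewed as taking values in the Hilbert space of square-integrable functions of $\xi_r$. This gives the sets $A$ not containing $r$. For the second, fix $\xi_r$ and apply it to $\Delta_rf$. This gives the sets containing $r$. ∎

The next two lemmas are conditional on the site. Substitute $\xi_{am}=\mu_m+(\xi_{am}-\mu_m)$ in Definition 3.2, and use $\binom{r-b}{e-b}/\binom re=\binom eb/\binom rb$. This gives the Hoeffding decomposition $L=\sum_{|E|\le d}L_E$ over subsets $E\subseteq[r]$, where for $|E|=b$,

$$L_E=r^{b/2}\binom rb^{-1}\frac1{|C|}\sum_{m\in C}\frac{Q^{(b)}(z_m)}{b!}\prod_{a\in E}(\xi_{am}-\mu_m).\tag{8}$$

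**Lemma A.2.** Let $(P,\nu)$ be admissible, $y=\nu L$ and $w=\mathbb Ey^2$. Then $\mathbb Ey^4\le A_d\,w(1+w)$.

*Proof.* Put $y_E=\nu L_E$. By (8), admissibility and (4), for $|E|=b\ge1$,

$$|y_E|\le2^br^{(b+1)/2}\binom rb^{-1}(1+\mathbb Ey).$$

A given index $a$ lies in $(b/r)\binom rb$ sets of size $b$. Also $\binom rb\ge(r/b)^b$ and $(1+\mathbb Ey)^2\le2(1+w)$. Hence

$$\sum_{E\ni a}\sup y_E^2\le2(1+w)\sum_{b=1}^db(4b)^b\le2d^2(4d)^d(1+w)=:\iota.$$

Apply Lemma A.1 to $f=\sum_E2^{|E|}y_E$, for which $\mathcal Tf=y$. The terms with $E\supseteq A$ are orthogonal given $(\xi_a)_{a\in A}$, so

$$I_A=\sum_{E\supseteq A}4^{|E|}\,\mathbb E[y_E^2\mid(\xi_a)_{a\in A}].$$

Thus $I_A\le4^d\iota$ for $A\ne\emptyset$, and $I_\emptyset\le4^dw\le4^d\iota$. Moreover, $\sum_A\mathbb EI_A=\sum_E8^{|E|}\mathbb Ey_E^2\le8^dw$. Therefore $\mathbb Ey^4\le32^d\iota w=A_dw(1+w)$. ∎

**Lemma A.3.** If $(P,\nu)$ is admissible and $\kappa=\kappa_d$, then

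$$\mathbb E\exp(-\kappa\nu L-\nu^2L^2)\le1-\kappa\nu\min(\mathbb EL,1).$$

*Proof.* Since $\kappa\le1/8$, every real $y$ satisfies

$$e^{-\kappa y-y^2}\le1-\kappa y\,1\{|y|\le1\}-\tfrac13\min(y^2,1).\tag{9}$$

For $|y|>1$, the left side is at most $e^{-7/8}<2/3$. For $|y|\le1$, put $u=\kappa y+y^2\ge-1/256$. Then $e^{-u}\le1-u+0.51u^2$ and $u^2\le(81/64)y^2$, which gives (9).

Now take $y=\nu L$ and $w=\mathbb Ey^2$. Since $y^4=\min(y^2,1)\max(y^2,y^4)$, the Cauchy–Schwarz inequality and Lemma A.2 give

$$w^2\le\mathbb E\min(y^2,1)\cdot w\{1+A_d(1+w)\}.$$

Hence $\tfrac13\mathbb E\min(y^2,1)\ge\min(w,1)/(9A_d)=2\kappa\min(w,1)$.

If $w\le1$, then $\mathbb E[y1\{|y|\le1\}]\ge\mathbb Ey-w$, so the expectation of (9) is at most $1-\kappa\nu\mathbb EL$. If $w>1$, it is at most $1+\kappa-2\kappa\le1-\kappa\nu$. ∎

The next lemma is the classical Gauss quadrature construction.

**Lemma A.4.** Let $\Gamma$ be compactly supported and $0\le\lambda<\Lambda_D(\Gamma)$. There is a finitely supported probability law $\Gamma'$ with $\Gamma'(\{0\})\ge\lambda$ and the same first $2D+1$ moments as $\Gamma$.

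*Proof.* If $\Gamma$ has at most $D$ support points, then $\Lambda_D(\Gamma)=\Gamma(\{0\})$, and we take $\Gamma'=\Gamma$.

Otherwise put $\mathcal L(p)=\int p\,d\Gamma-\lambda p(0)$. For nonzero $p$ of degree at most $D$,

$$\mathcal L(p^2)\ge(1-\lambda/\Lambda_D)\int p^2d\Gamma>0.$$

So $\langle p,p'\rangle=\mathcal L(pp')$ is an inner product on these polynomials. Define a symmetric operator $\mathcal J$ on them by $\langle\mathcal Jp,p'\rangle=\mathcal L(xpp')$. Then $\mathcal J^e1=x^e$ for $e\le D$. By symmetry, $\langle\mathcal J^e1,1\rangle=\mathcal L(x^e)$ for $e\le2D+1$. Take $\Gamma'$ to be the spectral measure of $\mathcal J$ at the vector $1$, plus $\lambda\delta_0$. ∎

**Lemma A.5.** Let $\pi_t>0$, $0\le\lambda_1\le\dots\le\lambda_T$ and $0\le x_t\le\pi_t$. There is a random initial segment $A$ of $[T]$ with $\mathbb E\pi(A)=\sum_tx_t$, whose $\pi$-weighted average of $\lambda_t$ has expectation at most $\sum_tx_t\lambda_t/\sum_tx_t$. Empty averages are zero.

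*Proof.* For total mass $u$, the smallest average $a(u)$ is obtained by filling the classes in order. Between consecutive partial sums of the $\pi_t$, it has the form $\lambda_t-c/u$ with $c\ge0$. It is therefore concave on each such interval, including the first one with $a(0)=0$. Randomize between the endpoints of the interval containing $\sum_tx_t$. ∎

## Appendix B: Proof of Theorem 4.1

Condition on the training sites, and let $\eta_j=\mathbb E|C_j\cap\mathcal H_{\rm new}|/|C_j|$. Fix a pair on the list of stratum $j$. By Lemma A.3, (4), and the i.i.d. sampling of sites,

$$\mathbb E\prod_k\exp(-\kappa_d\nu L_k-\nu^2L_k^2)\le(1-\kappa_d\nu\eta_j)^{K_1}\le e^{-K_1\kappa_d\nu\eta_j}.$$

By Markov's inequality, (5) is smaller than $\eta_j$ with probability at most $\alpha'$. A union bound shows that, with probability at least $1-\alpha$, we have $\widehat\eta_j\ge\eta_j$ for all $j$.

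The new site is independent of the observed data and of the randomization. On the event above, the expected false discovery proportion of any union of strata is therefore at most its cost. Step 4 makes the expected cost at most $q-\alpha$. The complementary event contributes at most $\alpha$. Hence $\mathrm{FDR}_{\rm new}\le q$.

For fixed sites, let $\eta_j$ be the average of $|C_j\cap\mathcal H_k|/|C_j|$ over the validation sites. Independence and $1-x\le e^{-x}$ give the same exponential bound, and the rest of the argument is unchanged. ∎

## Appendix C: Proof of Theorem 4.2

If $D=0$ or $\Gamma=\delta_0$, then $\Lambda_D=1$ and there is nothing to prove. Assume otherwise, and put $d=2D$. Below, $c$ denotes constants that do not depend on the position in the sequence.

**Choice of a pair.** Choose $\ell$ so that $g=2^\ell g_D$ satisfies $g\le h<2g$. Condition 3 gives $\ell\to\infty$, and the definition of $g_D$ gives

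$$4^\ell\le K_1h^2\le K_1,\qquad g^{-4D}\le16^{-\ell}K_1|C|.\tag{10}$$

It suffices to treat subsequences along which $h/g\to u\in[1,2]$. Fix $\varepsilon>0$. By scale invariance and continuity in the coefficients, some $P_i$ of degree exactly $D$ satisfies

$$\int P_i(u\gamma)^2\,d\Gamma(\gamma)\le\Lambda_D(\Gamma)+\varepsilon.$$

Take $Q(z)=Q_0(z/g)$ with $Q_0=P_i^2$, and $\nu=2^\ell/K_1\le1$.

**Admissibility.** There is $R\ge1$ such that, for $1\le b\le d$,

$$|Q_0^{(b)}(x)|\le R(1+|x|)^{d-b}\ \text{ for all }x,\qquad |Q_0^{(b)}(x)|\le RQ_0(x)/|x|^b\ \text{ for }|x|\ge R.$$

Since $g\le1$, it follows that $|Q^{(b)}(z)|\le Q(z)$ for $|z|\ge R$, and $|Q^{(b)}(z)|\le cg^{-d}$ for $|z|\le R$.

Take expectations in the second part of (3). Conditions 1 and 2, with $\Gamma\ne\delta_0$, give $|C|h^2\le cr$ eventually. So by (10),

$$\nu^2g^{-2d}\le4^{-\ell}|C|/K_1\le4^{-\ell}|C|h^2=o(r).$$

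The pair is therefore eventually admissible and on the default list.

**Moments of $L$.** By (4) and conditions 1 and 2, $\mathbb EL\to\int P_i(u\gamma)^2d\Gamma(\gamma)$. The conditional mean of $L$ is bounded, and $|Q^{(b)}(z_m)|\le cg^{-b}$. By (8) and (3),

$$\begin{aligned}\operatorname{Var}(L\mid\text{site})&=\sum_{b=1}^d\frac{r^b}{\binom rb|C|^2}\sum_{m,m'\in C}\frac{Q^{(b)}(z_m)Q^{(b)}(z_{m'})}{(b!)^2}\operatorname{Cov}(\xi_{1m},\xi_{1m'}\mid\text{site})^b\\&\le c\sum_{b=1}^dg^{-2b}\Big\{\frac1{|C|}+\Big(\frac{h^2}r\Big)^b\Big\}\le c\Big(1+\frac{g^{-4D}}{|C|}\Big).\end{aligned}$$

With (10), this gives $\mathbb EL^2\le cK_14^{-\ell}$.

**Conclusion.** In (5), the average of the $L_k$ has variance $O(4^{-\ell})$. The quadratic term has expectation $O(2^{-\ell})$. The last term is $O(2^{-\ell}\log\ell)$. Hence $\widehat\eta\le\Lambda_D(\Gamma)+\varepsilon+o_P(1)$, and $\varepsilon$ was arbitrary. ∎

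## Appendix D: Proof of Theorem 4.4

Fix $\varepsilon>0$. By Lemma A.4, choose compactly supported laws $\Gamma_t'$ that match the first $2D+1$ moments of $\Gamma_t$ and satisfy $\Gamma_t'(\{0\})\ge\Lambda_D(\Gamma_t)-\varepsilon$. If $\Lambda_D(\Gamma_t)=0$, take $\Gamma_t'=\Gamma_t$. We first show that the laws of the data under the two populations have total variation distance tending to zero.

**Reduction to independent coordinates.** Let $\mathbf X$ be the $n\times s$ matrix of signal columns at a site, and put $c_3=9c_2$. A standard Gaussian $n\times s$ matrix has operator norm greater than $\sqrt n+\sqrt s+x$ with probability at most $e^{-x^2/2}$ (Davidson and Szarek, 2001). Since $s\le n$, the bound $\|\mathbf X\|^2\le c_3n$ holds at all sites with probability at least $1-Ke^{-n/2}\to1$.

On this event, the response vector of site $k$ can be generated as

$$Z^k=h\gamma_k+c_3^{-1/2}e,\qquad \mathbf Y=\frac{\mathbf XZ^k}{\sqrt n}+\Big(I-\frac{\mathbf X\mathbf X^\top}{c_3n}\Big)^{1/2}e',$$

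where $\gamma_k=(\gamma_{km})_{m\in\mathcal S}$ and $e,e'$ are independent standard Gaussian vectors. The designs have the same law in both populations. It is thus enough to compare the laws of the $Ks$ independent coordinates of $Z^1,\dots,Z^K$.

**Moment matching.** After rescaling, one coordinate is a mixture of $N(\omega\gamma,1)$, with $\omega=\sqrt{c_3}\,h$. Shift both mixing laws by their common mean. Write $m_e,m_e'$ for the resulting moments, $p,p'$ for the mixture densities, and $\varphi$ for the standard normal density. Jensen's inequality gives $p\ge e^{-\omega^2m_2/2}\varphi$. Using $\int\varphi(x-a)\varphi(x-b)/\varphi(x)\,dx=e^{ab}$, we obtain

$$\chi^2(p'\,\|\,p)\le e^{\omega^2m_2/2}\sum_{e\ge2D+2}\frac{\omega^{2e}(m_e-m_e')^2}{e!}=O(h^{4D+4}).$$

The total Kullback–Leibler divergence is therefore $O(Ksh^{4D+4})\to0$. Pinsker's inequality proves the claim.

**Part (a).** Put $x_t=|\widehat S\cap\mathcal S_t|/s$. In the primed population, a variable of class $t$ is null at the new site with probability at least $\Lambda_D(\Gamma_t)-\varepsilon$. Variables outside $\mathcal S$ are always null. Validity in that population implies

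$$\mathbb E'\left[\frac{\sum_tx_t\Lambda_D(\Gamma_t)}{\sum_tx_t}\right]\le q+\varepsilon,$$

with $0/0=0$. Lemma A.5 gives $\mathbb E'\sum_tx_t\le V_D(q+\varepsilon)$. The power in the original population differs from this expectation by $o(1)$. Let $\varepsilon\to0$ and use (6).

**Part (b).** Choose $\varepsilon$ so that every $\Gamma_t'$ has an atom of at least some $\lambda>0$ at zero. In the primed population, every variable is null at some observed site with probability at least $1-s(1-\lambda)^K\to1$. On that event, any nonempty selection is entirely false for $\mathrm{FDR}_{\rm sim}$. Hence $\mathbb P'(\widehat S\ne\emptyset)\le q+o(1)$, and the same holds in the original population. ∎

## Appendix E: Proof of Corollary 4.5

**Sign biases.** At every site, $v=\operatorname{Var}(Y\mid\text{site})=1+O(h^2)$, because $s\le n$. The correlation between $X_m-\widetilde X_m$ and $Y$ is $\beta_m\sqrt{c_1/(2v)}$. The arcsine formula for Gaussian signs gives, uniformly,

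$$z_m=\frac{2\sqrt n}\pi\arcsin\Big(\beta_m\sqrt{\frac{c_1}{2v}}\Big)=\frac{\sqrt{2c_1}}\pi\,h\gamma_m\{1+o(1)\}.\tag{11}$$

**Screening.** For $m\notin\mathcal S$, the variable $(\Theta X)_m$ is independent of $(X_{-m},Y)$. So $\widehat z_m/\sqrt{\Theta_{mm}\widehat v}$ is standard normal. By a union bound, with probability tending to one no such variable is kept.

For $m\in\mathcal S_t$, the statistic $\widehat z_m$ has mean $\sqrt{K_0}\,h\bar\gamma_t$ and bounded variance. Also $\widehat v\to1$ in probability. By (7) and Chebyshev's inequality, all but $o_P(s)$ signals are kept.

Condition (7) also gives $Kh^2\to\infty$, so the gaps between the class means of $\widehat z_m$ diverge. After removing $o_P(s)$ variables in total, each stratum therefore lies in a single class.

**Large strata.** Fix $\varepsilon>0$, and call a stratum *large* if it has at least $\varepsilon s$ members. The expected fraction of signals farther than $\varepsilon^{-1/3}$ from their class mean is $O(\varepsilon^{2/3})$. The other kept signals occupy $O(\varepsilon^{-1/3})$ strata. So the expected fraction of signals outside large strata is $O(\varepsilon^{1/3})+o(1)$. With probability $1-O(\varepsilon^{1/6})-o(1)$, this fraction is at most $\varepsilon^{1/6}$.

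By (11) and scale invariance, Theorem 4.2 applies to every deterministic sequence of subsets of $\mathcal S$ that have size at least $\varepsilon s$ and lie in $\mathcal S_t$ up to $o(s)$ members. Its conclusion is thus uniform over such subsets, since otherwise we could extract a violating sequence. There are at most $1/\varepsilon$ large strata. Each has budget at least $\alpha\varepsilon$, and the strata are independent of the validation sites. Hence every large stratum of class $t$ has $\widehat\eta_j\le\Lambda_D(\Gamma_t)+o_P(1)$.

**Selection.** Work on the events above. For $A\subseteq[T]$, take the union of the large strata whose class is in $A$. Its size is at least $s\{\pi(A)-O(\varepsilon^{1/6})\}$, and its cost is at most $\Lambda(A)+O(\varepsilon^{1/6})$. Randomizing over $A$ shows that the expected size in Step 4 is at least

$$s\,\big\{V_D\big(q-\alpha-O(\varepsilon^{1/6})\big)-O(\varepsilon^{1/6})\big\}.$$

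All selected variables lie in $\mathcal S$. Letting $\varepsilon\to0$ and using (6) proves the lower bound on power. The final assertion follows from Theorems 4.1 and 4.4(a) by letting $\alpha\to0$. ∎
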